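# Edge-exchangeable graphs and densification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge exchangeability was introduced as a source of sparse graph sequences, and Cai, Campbell and Broderick (2016) bounded the number of distinct edges in one family of such models. We determine the optimal bound for their whole class of graph frequency models. Up to constants, unbounded sublinear concave rates $f$ and $g$ occur as the numbers of vertices and distinct edges if and only if $f=O(g)$ and $g(nf(n))=O(f(n)^2)$. With $n^\alpha$ vertices, the largest possible edge count therefore has order $n^{2\alpha/(1+\alpha)}$. We find the best constant that can be sustained at this order and prove that the frequencies attaining it are asymptotically unique. We also show that a graph of edge density $\delta\in(0,1)$ has at most $\exp\sqrt{(1+o(1))\log(1/\delta)\log n}$ vertices, which is sharp. Finally, we determine the attainable exponents when the edges within a step are dependent.

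## 1 Introduction

Many networks are records of repeated interactions, such as messages or purchases. As interactions accumulate, the number of distinct edges often grows like a power $\beta\in(1,2)$ of the number of vertices. Leskovec et al. (2007) call this behavior *densification*. A densifying network is sparse, but its average degree grows polynomially, and a model for such data should be able to reproduce its exponent.

Cai et al. (2016) model growing networks by *edge exchangeability*, under which the steps that add edges may be reordered without changing the distribution. They construct a broad class of examples, the *graph frequency models*, and analyze a subfamily whose edge frequencies are products of Poisson weights. For a parameter $\alpha\in(0,1)$, and up to slowly varying factors, $n$ steps of that subfamily produce $n^\alpha$ vertices and at most
$$
\min\{n^{(1+\alpha)/2},\,n^{3\alpha/2}\}\tag{1}
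$$
distinct edges. They close by asking for the full range of sparse edge-exchangeable behavior.

We answer this question for growth rates. The exponent $(1+\alpha)/2$ in (1) is the arithmetic mean of $1$ and $\alpha$. We show that it can be replaced by their harmonic mean $2\alpha/(1+\alpha)$, with no assumption of product form, and that no smaller exponent holds throughout the class. Thus (1) can be improved for the whole class when $\alpha>1/3$, and does not extend to the whole class when $\alpha<1/3$. We then solve the extremal problem on the boundary, obtaining its constant and its unique optimizer. These results tell us how slowly a network must acquire vertices in order to densify at a given rate.

We set up the models in Section 2 and review earlier work in Section 3. Section 4 gives the results for graph frequency models, and Section 5 treats dependent edges. All proofs are in the appendix.

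## 2 Edge-exchangeable graph frequency models

Each step adds a finite multiset of edges, without self-loops, on the latent vertex set $\mathbb N$. After $n$ steps, let $E_n$ be the multiset of edges, $\bar E_n$ the set of distinct edges, and $V_n$ the set of their endpoints. We call $(V_n,E_n)$ the *multigraph* and $(V_n,\bar E_n)$ the *binary graph*.

The sequence is edge exchangeable if its steps are exchangeable. By de Finetti's theorem, the steps are then conditionally iid. We condition on their common law throughout, so our bounds apply to each realization of a model with random frequencies.

A graph frequency model has symmetric frequencies $w_{ij}\in[0,1]$ with $w_{ii}=0$ and $\|w\|:=\sum_{i<j}w_{ij}<\infty$. We assume that infinitely many are positive. There are two sampling schemes.

**Single edge per step.** Here $\|w\|=1$, and each step selects one pair $\{i,j\}$ with probability $w_{ij}$.

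**Multiple edges per step.** In each step, the pairs receive independent multiplicities, and $w_{ij}$ is the probability that the multiplicity of $\{i,j\}$ is positive.

Our results cover both schemes. Define
$$
\mu_i=\sum_jw_{ij},\qquad v(t)=\sum_i(1-e^{-t\mu_i}),\qquad \bar e(t)=\sum_{i<j}(1-e^{-tw_{ij}}).
$$
We discard vertices with $\mu_i=0$ and label the rest so that $\mu_1\ge\mu_2\ge\cdots$. For real $k>0$, we write $\mu_k=\mu_{\lceil k\rceil}$.

Any summable nonnegative array can be given total mass one by changing finitely many entries. This changes $v$ and $\bar e$ by $O(1)$, so we leave our examples unnormalized.

## 3 Related work

The closest work is that of Janson (2018). He proves strong laws for the binary graph under general frequencies, and gives dense, sparse and extremely sparse examples. For product frequencies $(ij)^{-1/\alpha}$, he obtains order $n^\alpha$ vertices and $n^\alpha\log n$ edges. Crane and Dempsey (2016) prove sparsity of the binary graph for Pitman–Yor weights. Eriksson (2025) characterizes eventual connectedness and essential completeness. To our knowledge, the attainable pairs of growth rates have not been characterized before.

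The exponent $2/(1+\alpha)$ has appeared in other settings. Leskovec et al. (2007) derive it from a power-law degree distribution with exponent $1+\alpha$. It also describes Kallenberg-exchangeable graphs with tail index $\alpha$ (Caron and Fox, 2017; Caron et al., 2023). The latter paper includes the kernel $(1+x+y)^{-1-1/\alpha}$, which at $\alpha=1/2$ has the shape of our optimizer. Here the exponent arises as a ceiling over all frequencies. Pedarsani et al. (2008) proposed sampling edges from a fixed graph as an explanation of densification.

Our construction for general growth rates uses the discretization of concave functions from interpolation theory (see Brudnyi and Krugljak, 1991). The weights used for the sharp constant play the same role as those in the Schur test for Hilbert's inequality.

## 4 Densification in graph frequency models

**Moments.** We first replace the random counts by deterministic functions. For a single edge per step, the following lemma is due to Karlin (1967) and Janson (2018). We include a proof for both schemes.

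**Lemma 1.** *Almost surely, $|V_n|\sim v(n)$ and $|\bar E_n|\sim\bar e(n)$.*

The obstruction to rapid densification is that a vertex with many potential neighbors has many chances to appear early. The next lemma quantifies this.

**Lemma 2.** *Let $s,R>0$ and $\eta=(1-e^{-R})^{-1}$. Then*
$$
\bar e\big(sv(s)/R^2\big)\le\max\{\eta/R,\ \eta^2/2\}\,v(s)^2.
$$
*In particular, $\bar e(sv(s))\le2v(s)^2$.*

So running the model $|V_n|$ times longer still yields only $O(|V_n|^2)$ distinct edges.

**Range.** Apart from $|V_n|\le2|\bar E_n|$, this is the only constraint linking the two growth rates. Let $\mathcal F$ be the class of continuous, increasing, concave functions $f$ on $[0,\infty)$ with $f(0)=0$, $f(t)\to\infty$ and $f(t)/t\to0$. Both $v$ and $\bar e$ always belong to $\mathcal F$.

**Theorem 3.** *Let $f,g\in\mathcal F$. There is a graph frequency model with $|V_n|=\Theta(f(n))$ and $|\bar E_n|=\Theta(g(n))$ almost surely if and only if*
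$$
f(t)=O(g(t))\qquad\text{and}\qquad g(tf(t))=O(f(t)^2).\tag{2}
$$

For $|V_n|=\Theta(n^\alpha)$, the attainable densification exponents are exactly
$$
1\le\beta\le\frac2{1+\alpha}.
$$
For $|V_n|=\Theta(n/\log n)$, the binary graph must have bounded average degree.

Product models lie at the bottom of this range. Suppose that $w_{ij}=w_iw_j$ and $v(t)=t^{\alpha+o(1)}$. Then $\sum_iw_i^\gamma<\infty$ for every $\gamma\in(\alpha,1)$, and $\bar e(t)\le t^\gamma(\sum_iw_i^\gamma)^2$. Hence $|\bar E_n|=|V_n|^{1+o(1)}$.

**The extremal model.** We next examine the top of the range. For $\alpha\in(0,1)$, put
$$
p=\frac{1-\alpha}{\alpha},\qquad r=\frac1p,\qquad b=\frac{2\alpha}{1+\alpha},\qquad A=\frac{\Gamma(r+1)^2}{\Gamma(2r+1)},
$$
and define
$$
K_\alpha=\frac{\Gamma(1-b)\,A^{1-b}}{2\,\Gamma(1-\alpha)^{2-b}},\qquad h(x,y)=(x^p+y^p)^{-(2r+1)}.
$$
We measure densification, and rescale the frequencies, by
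$$
Q_n=\frac{|\bar E_{n|V_n|}|}{|V_n|^2},\qquad h_k(x,y)=\frac{Ak}{\mu_k}\,w_{\lceil kx\rceil\lceil ky\rceil}\quad(x,y>0).
$$

**Theorem 4.** *Suppose that $v$ is regularly varying with index $\alpha\in(0,1)$.*

*(a) Almost surely, $\liminf_nQ_n\le K_\alpha$.*

*(b) We have $Q_n\to K_\alpha$ almost surely if and only if $h_k\to h$ in measure on bounded sets as $k\to\infty$.*

*(c) For every regularly varying $f$ of index $\alpha$, some model has $|V_n|\sim f(n)$ and $Q_n\to K_\alpha$ almost surely.*

When $|V_n|$ is asymptotic to a multiple of $n^\alpha$, the theorem says that $K_\alpha$ is the largest possible value of $\liminf|\bar E_n|/|V_n|^{2/(1+\alpha)}$; see (14).

**Example 5.** At $\alpha=1/2$, the frequencies $w_{ij}=(i+j)^{-3}$ are extremal. They give
$$
|V_n|\sim\sqrt{\pi n/2},\qquad|\bar E_n|\sim\tfrac14\Gamma(\tfrac13)\,n^{2/3},\qquad K_{1/2}=\frac{\Gamma(1/3)}{(4\pi)^{2/3}}\approx0.4956.
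$$

**Power laws.** We can now prescribe a densification law and ask how quickly vertices may arrive. The exponent of the law determines a power of $n$, and its constant determines a power of $\log n$.

**Theorem 6.** *Let $\beta\in(1,2)$ and $c>0$, and set*
$$
\alpha=\frac2\beta-1,\qquad\kappa=\frac{\log(K_\alpha/c)}{\beta\log(2/\beta)}.
$$
*The following statements hold almost surely.*

*(a) If $\liminf|\bar E_n|/|V_n|^\beta\ge c$, then $|V_n|\le n^\alpha(\log n)^{O(1)}$.*

*(b) If, in addition, $v$ is regularly varying, then $|V_n|\le n^\alpha(\log n)^{\kappa+o(1)}$.*

*(c) Some model has $|\bar E_n|\sim c|V_n|^\beta$ and $|V_n|\sim n^\alpha(\log n)^\kappa$.*

Reaching $m$ vertices therefore takes at least $m^{\beta/(2-\beta)}$ steps, up to logarithms. There is also a consequence that involves no parameters.

**Corollary 7.** *If the multigraph is sparse, meaning that $|E_n|=o(|V_n|^2)$ almost surely, then $\liminf|\bar E_n|/|V_n|^{4/3}\le2$ almost surely. Some model with a sparse multigraph has $|\bar E_n|=\Theta(|V_n|^{4/3})$.*

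**Density.** At $\beta=2$, polynomial vertex growth is impossible. We obtain the sharp rate with no regularity assumption.

**Theorem 8.** *Let $\delta\in(0,1)$. If $\liminf|\bar E_n|/\binom{|V_n|}2\ge\delta$ almost surely, then almost surely*
$$
\limsup_{n\to\infty}\frac{(\log|V_n|)^2}{\log n}\le\log\frac1\delta.
$$
*For some model, both limits exist and both inequalities are equalities.*

For comparison, the dense examples of Janson (2018) with factorially or geometrically decaying frequencies have $O(\log n)$ vertices.

## 5 Densification with dependent edges

The definition of edge exchangeability in Cai et al. (2016) also permits dependence within a step. For instance, a step may connect all the participants of a meeting. Such steps can exceed the ceiling $2/(1+\alpha)$, by an amount governed by their size. Let $D$ be the number of distinct edges in one step.

**Theorem 9.** *Let $\alpha\in(0,1)$ and $q\in[1,\infty)$. There is a graph sequence with iid steps such that $\mathbb ED^q<\infty$ and, almost surely,*
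$$
|V_n|=n^{\alpha+o(1)},\qquad|\bar E_n|=|V_n|^{\beta+o(1)},
$$
*if and only if*
$$
1\le\beta\le\min\left\{2,\ \frac{2q-1}{(1+\alpha)q-1}\right\}.
$$

Letting $q\to\infty$ shows that the ceiling $2/(1+\alpha)$ holds under arbitrary dependence, provided that $D$ has all moments.

## 6 Conclusions

We have characterized the growth rates of graph frequency models and identified the frequencies that densify fastest. A network with $n^\alpha$ vertices and a densification exponent above $2/(1+\alpha)$ requires either heavy-tailed steps or a departure from edge exchangeability. Two questions remain open: the best power of the logarithm in Theorem 6 without regular variation, and an analogue of Theorem 4 for dependent edges.

## Appendix A. Proofs

After some preliminaries, we prove Lemmas 1 and 2 in Appendix A.2 and Theorem 3 in Appendix A.3. Appendix A.4 derives Theorem 4 from an identity linking consecutive scales. The remaining results follow in Appendices A.5 and A.6.

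### A.1 Preliminaries

**Notation.** The letter $C$ denotes a finite constant that may change between occurrences. An increasing concave function with $\phi(0)=0$ satisfies
$$
\min(1,\theta)\,\phi(t)\le\phi(\theta t)\le\max(1,\theta)\,\phi(t).\tag{3}
$$
We may therefore substitute asymptotic relations inside such a function, and pass between integer and real arguments. Set
$$
T(s)=sv(s),\qquad Q(s)=\bar e(T(s))/v(s)^2.
$$
By (3), $Q(s)\sim Q(s')$ whenever $s\sim s'$. Lemma 1 gives $Q_n\sim Q(n)$ almost surely, and Lemma 2 gives $Q\le2$.

**Useful results.** A positive measurable function $\phi$ is *regularly varying* with index $\gamma$ if $\phi(xt)/\phi(t)\to x^\gamma$ as $t\to\infty$ for every $x>0$. It is *slowly varying* if $\gamma=0$. We use three standard results.

**(R1)** (Bingham et al., 1987, §1.5.) This convergence is uniform on compact subsets of $(0,\infty)$. For each $\epsilon>0$ and all large $t$, the ratio is at most $2x^{\gamma+\epsilon}$ for all $x\ge1$. If $\gamma\ne0$, then $\phi$ is asymptotic to a continuous, strictly monotone function. If $\gamma>0$, the inverse of that function is regularly varying with index $1/\gamma$.

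**(R2)** (Karamata's Tauberian theorem; see Karlin, 1967, and Gnedin et al., 2007.) Let $a_1\ge a_2\ge\cdots>0$ be summable, and put $N(t)=\#\{i:a_i\ge1/t\}$ and $\Phi(t)=\sum_i(1-e^{-ta_i})$. If either function is regularly varying with index $\gamma\in[0,1)$, then $\Phi\sim\Gamma(1-\gamma)N$. If also $\gamma>0$, then $N(1/a_k)\sim k$ and $a_k$ is regularly varying with index $-1/\gamma$.

**(R3)** (Efron–Stein inequality; Boucheron et al., 2013, Theorem 3.1.) Let $X$ be a square-integrable function of $n$ independent variables, and let $X^{(k)}$ be a square-integrable function of all but the $k$th. Then $\operatorname{Var}X\le\sum_k\mathbb E(X-X^{(k)})^2$.

### A.2 Graph moments

**Proof of Lemma 1.** Let $X_n$ be $|V_n|$ or $|\bar E_n|$, and call the objects it counts *items*. The rate $\lambda_a$ of item $a$ is $\mu_i$ or $w_{ij}$, respectively. In both schemes, the probability $\pi_a$ that a given step contains $a$ satisfies
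$$
1-e^{-\lambda_a}\le\pi_a\le\lambda_a\le(1+\|w\|)\pi_a.
$$
For $x\in[0,1]$ we have $e^{-nx}-(1-x)^n\le nx^2e^{-nx}\le x$. It follows that $0\le e^{-n\lambda_a}-(1-\pi_a)^n\le\lambda_a$, the upper bound being trivial when $\lambda_a>1$. So $\mathbb EX_n$ differs from $v(n)$, respectively $\bar e(n)$, by at most $2\|w\|$.

Let $Y$ count the distinct edges of step $n$ that contain an item not seen earlier. Then $X_n-X_{n-1}\le2Y$. Given the earlier steps, $Y$ is a sum of independent or mutually exclusive indicators, with mean at most $\|w\|$. Hence $\mathbb EY^2\le(1+\|w\|)\mathbb EY$. Applying (R3), with $X^{(k)}$ the count that omits step $k$, gives
$$
\operatorname{Var}X_n\le Cn\sum_a\lambda_a(1-\pi_a)^{n-1}\le C\sum_an\pi_a(1-\pi_a)^{n-1}\le C\,\mathbb EX_n.
$$
The last inequality holds because the last sum is the expected number of items seen in exactly one step.

The means increase to infinity with bounded increments, so we can choose $n_k$ with $\mathbb EX_{n_k}\sim k^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $X_{n_k}\sim k^2$ almost surely. Monotonicity extends the conclusion to all $n$. ∎

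**Proof of Lemma 2.** Let $k=\#\{i:\mu_i\ge R/s\}$. Since $\min(1,x/R)\le\eta(1-e^{-x})$,
$$
k+\frac sR\sum_{i>k}\mu_i\le\eta v(s).
$$
Each pair either lies within the first $k$ vertices or has an endpoint beyond them. With $t=sv(s)/R^2$, this gives
$$
\bar e(t)\le\frac{k^2}2+t\sum_{i>k}\mu_i\le\frac{k^2}2+\frac{v(s)}R\big(\eta v(s)-k\big).
$$
The right side is convex in $k\in[0,\eta v(s)]$, so it is largest at an endpoint. For the last assertion, take $R=1$, for which $\eta<2$. ∎

### A.3 The range of growth rates

**Proof of Theorem 3.** Necessity follows from $|V_n|\le2|\bar E_n|$, Lemmas 1 and 2, and (3).

For sufficiency, we use the following observation. If positive sequences satisfy $a_{k+1}\ge\sqrt2\,a_k$ and $a'_{k+1}\le a'_k/\sqrt2$, then
$$
\sum_k\min(a_k,a_k')\le C\max_k\min(a_k,a_k')\tag{4}
$$
with an absolute constant $C$. Indeed, the sum splits into two geometrically dominated parts at the index where the sequences cross.

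Given $\phi\in\mathcal F$, set $t_0=1$. Let $t_{k+1}$ be the least $t>t_k$ for which
$$
\phi(t)\ge2\phi(t_k)\qquad\text{and}\qquad\frac{\phi(t)}t\le\frac{\phi(t_k)}{2t_k}.
$$
We claim that, for $t\ge1$,
$$
\sum_k\phi(t_k)\min(1,t/t_k)=\Theta(\phi(t)).\tag{5}
$$
Each term is at most $\phi(t)$ by (3), so (4) gives the upper bound. For the lower bound, let $t\in[t_k,t_{k+1}]$. One of the two defining inequalities is an equality at $t_{k+1}$. If it is the first, term $k$ is at least $\phi(t)/2$. If it is the second, term $k+1$ is at least $\phi(t)/2$.

Rescale $f$ and $g$ so that $f(1),g(1)\ge4$, which preserves (2). Let $(s_k)$ and $(t_k)$ be the sequences just constructed for $f$ and $g$, respectively. On disjoint vertex sets, place for every $k$:

- a matching of $\lceil f(s_k)\rceil$ edges, each with frequency $1/s_k$;
- a clique on $\lceil\sqrt{g(t_k)}\rceil$ vertices, each edge with frequency $1/t_k$.

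The frequencies are summable, because $f(s_k)/s_k$ and $g(t_k)/t_k$ decay geometrically. Since $1-e^{-x}$ is within a factor of two of $\min(1,x)$, (5) shows that the matchings contribute $\Theta(f)$ to both $v$ and $\bar e$. The cliques contribute $\Theta(g)$ to $\bar e$. Thus $\bar e=\Theta(f+g)=\Theta(g)$.

It remains to count the vertices in the cliques. Define $u_k$ by $u_kf(u_k)=t_k$. By (2), $g(t_k)\le Cf(u_k)^2$. The contribution of clique $k$ to $v(t)$ is therefore at most
$$
4\min\left\{\sqrt{g(t_k)},\ \frac{t\,g(t_k)}{t_k}\right\}\le Cf(u_k)\min(1,t/u_k)\le Cf(t).
$$
Applying (4) to the left side bounds the total contribution by $Cf(t)$. Hence $v=\Theta(f)$, and Lemma 1 completes the proof. ∎

### A.4 The extremal model

In this section, $v$ is regularly varying with index $\alpha\in(0,1)$. We use the identities
$$
2/b=p+2=1+1/\alpha,\qquad2r(1-b)=b.
$$
The substitution $z=y^p$ reduces each of the following to a beta integral:
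$$
\int_0^\infty(1+y^p)^{-2r-1}dy=\int_0^1(1+y^p)^{-2r}dy=\int_0^1(1-y^p)^rdy=A.\tag{6}
$$

A *kernel* is a symmetric measurable function $H\ge0$ on $(0,\infty)^2$. Put $L=2^{2/b}$ and
$$
m_H(x)=\int_0^\infty H(x,y)\,dy,\qquad\mathcal E_H(u)=\iint_{x<y}(1-e^{-uH}),\qquad H^*(x,y)=L\,H(2x,2y).
$$
We have $h^*=h$. By (6), $m_h(x)=Ax^{-1/\alpha}$, and the set $\{h>z\}$ has area $Az^{-b}$. Consequently $\mathcal E_h(1)=A\Gamma(1-b)/2$.

By (R2), $\mu_k$ is regularly varying with index $-1/\alpha$, and $v(1/\mu_k)\sim\Gamma(1-\alpha)k$. Since $m_{h_k}(x)=A\mu_{kx}/\mu_k$, (R1) gives
$$
m_{h_k}\to m_h\ \text{ in }L^1(\epsilon,\infty)\ \text{ for every }\epsilon>0,\qquad h_k^*=(1+o(1))\,h_{2k}.\tag{7}
$$
The factor $1+o(1)$ does not depend on $(x,y)$.

Next, $\mathcal E_{h_k}(u)=k^{-2}\,\bar e(uAk/\mu_k)$. Let $\sigma_u=(Au/\Gamma(1-\alpha))^{1/(1+\alpha)}$. At $s=\sigma_u/\mu_k$, we have
$$
T(s)\sim uAk/\mu_k,\qquad v(s)^2\sim\Gamma(1-\alpha)^{2-b}(Au)^bk^2.
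$$
By the definition of $K_\alpha$, uniformly in $u\in[1,L]$,
$$
\mathcal E_{h_k}(u)=\frac{A\,\Gamma(1-b)}{2K_\alpha}\,u^b\,Q(\sigma_u/\mu_k)+o(1).\tag{8}
$$

We now define a deficit, which measures the distance from $h$ at one scale, and a potential. Write $\Lambda=x^p+y^p$, and set
$$
\mathcal D(H)=\iint_{x<y,\ 1<y\le2}\Big[b\Lambda H+(1-b)\Lambda^{-2r}-H^b\Big].
$$
The integrand is nonnegative by the weighted arithmetic–geometric mean inequality. It is strictly convex in $H$ and vanishes only at $H=h$.

Let $\lambda(du)=b\,u^{-b-1}du/\Gamma(1-b)$, and split $z^b=\psi(z)+\chi(z)$, where
$$
\psi(z)=\int_0^1(1-e^{-uz})\,\lambda(du),\qquad\chi(z)=\int_1^\infty(1-e^{-uz})\,\lambda(du).
$$
Both functions are continuous, increasing and concave, and both vanish at zero. The function $\psi$ is Lipschitz, and $\chi$ is bounded. The potential is $\Psi=P+bF$, where
$$
P(H)=\iint_{x<y\le1}\chi(H)-\iint_{x<y,\ y>1}\psi(H),\qquad F(H)=\iint_{x\le1<y}x^pH.
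$$
Each of these three integrals is at most $C(1+\int_1^\infty m_H)$. By (3), multiplying $H$ by $1+o(1)$ multiplies each of them by $1+o(1)$. So (7) implies
$$
\Psi(h_k)=O(1),\qquad\Psi(h_k^*)=\Psi(h_{2k})+o(1).\tag{9}
$$

**Lemma 10.** *Let $\bar Q_k=(\log L)^{-1}\int_1^LQ(\sigma_u/\mu_k)\,du/u$. As $k\to\infty$,*
$$
\mathcal D(h_k)+A\log2\left(\frac{\bar Q_k}{K_\alpha}-1\right)=\Psi(h_k)-\Psi(h_{2k})+o(1).\tag{10}
$$

**Proof.** Let $H=h_k$. This kernel is bounded and integrable, so every integral below is finite. Write $S=\{x<y,\ 1<y\le2\}$. By symmetry, for $M>0$,
$$
\iint_{x<y\le M}\Lambda H=\int_0^Mx^pm_H(x)\,dx-\iint_{x\le M<y}x^pH.
$$
The last integral equals $F(H)$ when $M=1$. It equals $F(H^*)$ when $M=2$, because $L=2^{p+2}$. Subtracting the two cases gives
$$
\iint_S\Lambda H=\int_1^2x^pm_H(x)\,dx+F(H)-F(H^*).\tag{11}
$$

We can also write $P(H)=\iint_{x<y}[H^b\mathbf 1(y\le1)-\psi(H)]$. Now $L^b=4$ and
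$$
\tfrac14\psi(Lz)=\psi(z)+\int_1^L(1-e^{-uz})\,\lambda(du).
$$
A change of variables in $P(H^*)$ therefore gives
$$
\iint_SH^b=P(H^*)-P(H)+\int_1^L\mathcal E_H(u)\,\lambda(du).\tag{12}
$$

Finally, $\iint_S\Lambda^{-2r}=A\log2$ by (6). Combining this with (11) and (12) yields the exact identity
$$
\mathcal D(H)+\int_1^L\mathcal E_H\,d\lambda=b\int_1^2x^pm_H(x)\,dx+(1-b)A\log2+\Psi(H)-\Psi(H^*).
$$
By (8), the integral on the left is $(A\log2)\bar Q_k/K_\alpha+o(1)$. By (7), the integral on the right tends to $A\log2$. Now apply (9). ∎

**Lemma 11.** *Along any sequence $k\to\infty$, the following hold.*

*(i) If $\mathcal D(h_{2^jk})\to0$ for every $j\in\mathbb Z$, then $h_k\to h$ in measure on bounded sets.*

*(ii) If $h_k\to h$ in measure on bounded sets, then $\Psi(h_k)\to\Psi(h)$ and $\mathcal E_{h_k}(1)\to\mathcal E_h(1)$.*

**Proof.** (i) The integrand of $\mathcal D$ is nonnegative and convex in $H$, with unique zero $h$. Passing to almost everywhere convergent subsequences shows that $h_{2^jk}\to h$ in measure on $\{1<\max(x,y)\le2\}$. By (7) and $h^*=h$, it follows that $h_k\to h$ in measure on $\{2^j<\max(x,y)\le2^{j+1}\}$. These sets cover the quadrant.

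(ii) By (7), $\iint_{y>\epsilon}h_k\to\iint_{y>\epsilon}h<\infty$. Scheffé's lemma then gives convergence in $L^1(\{y>\epsilon\})$. On $\{x<y\le1\}$, the integrands defining $\Psi$ and $\mathcal E(1)$ are bounded continuous functions of $H$. On $\{y>1\}$, they are uniformly Lipschitz in $H$. Both limits follow. ∎

**Proof of Theorem 4.** (a) We prove a stronger statement, which we need later:
$$
\text{if $\ell_0$ is slowly varying and $Q\ge\ell_0$ eventually, then }\limsup_{s\to\infty}\ell_0(s)\le K_\alpha.\tag{13}
$$
Fix $m$, and sum (10) over the scales $k,2k,\dots,2^{m-1}k$. Since $\mathcal D\ge0$ and the potential is bounded,
$$
\frac1m\sum_{j=0}^{m-1}\bar Q_{2^jk}\le K_\alpha+\frac Cm+o(1),
$$
where $C$ does not depend on $m$. By (R1), each summand is at least $(1-o(1))\,\ell_0(1/\mu_k)$. Let $k\to\infty$ and then $m\to\infty$. Since $\mu_{k+1}\sim\mu_k$, we obtain (13). Taking $\ell_0$ constant proves (a).

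(b) Suppose that $h_k\to h$. Lemma 11(ii) and (8) give $Q(\sigma_1/\mu_k)\to K_\alpha$. As $\mu_{k+1}\sim\mu_k$, we conclude that $Q(s)\to K_\alpha$.

Conversely, suppose that $Q(s)\to K_\alpha$, and take any sequence $k_\nu\to\infty$. By (9) and (10), we may pass to a subsequence along which the limits
$$
d_j=\lim_\nu\mathcal D(h_{2^jk_\nu}),\qquad\Psi_j=\lim_\nu\Psi(h_{2^jk_\nu})
$$
exist for all $j\in\mathbb Z$. Equation (10) gives $\Psi_j-\Psi_{j+1}=d_j\ge0$. The sequence $(\Psi_j)$ is bounded, so $d_j\to0$ as $|j|\to\infty$.

For each $l\ne0$, choose $\nu$ so large that $k_l'=2^lk_\nu$ satisfies $k'_l\ge|l|$ and
$$
|\Psi(h_{k_l'})-\Psi_l|\le\frac1{|l|},\qquad|\mathcal D(h_{2^jk_l'})-d_{l+j}|\le\frac1{|l|}\quad\text{for }|j|\le|l|.
$$
Lemma 11 applies to $(k_l')$ both as $l\to+\infty$ and as $l\to-\infty$. So the monotone sequence $(\Psi_l)$ has the same limit $\Psi(h)$ at both ends. It is therefore constant, and every $d_j$ is zero. Lemma 11(i) now gives $h_{k_\nu}\to h$. Every sequence of scales has such a subsequence, so $h_k\to h$.

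(c) By (R1), we may take $f$ continuous and strictly increasing. Choose a positive, continuous, decreasing function $\rho$ on $[1,\infty)$ with
$$
Ak\rho(k)\sim1/f^{-1}\big(\Gamma(1-\alpha)k\big).
$$
It is regularly varying with index $-2/b<-2$. For $i\ne j$, set
$$
w_{ij}=\rho\big((i^p+j^p)^{1/p}\big).
$$
These frequencies are summable, and their row sums decrease. By (R1), dominated convergence and (6),
$$
\frac{\mu_i}{i\rho(i)}\to\int_0^\infty h(1,y)\,dy=A.
$$
Thus $f(1/\mu_k)\sim\Gamma(1-\alpha)k$, and (R2) gives $v\sim f$. Moreover $Ak/\mu_k\sim1/\rho(k)$, so $h_k\to h$ pointwise off the diagonal. Part (b) applies. ∎

### A.5 Asymptotics

For $\beta=2/(1+\alpha)$, write $\ell(s)=v(s)/s^\alpha$. Substituting $T(s)=s^{1+\alpha}\ell(s)$ gives
$$
\frac{\bar e(T(s))}{v(T(s))^\beta}=Q(s)\left(\frac{\ell(s)}{\ell(T(s))}\right)^\beta.\tag{14}
$$
The map $T$ is a continuous increasing bijection of $(0,\infty)$, and $T(s)\ge2s$ for large $s$. For large $s_0$, every $t\ge s_0$ is thus an iterate of a point in $[s_0,T(s_0)]$. This gives an *iteration principle*: a continuous function $U$ satisfying $U(T(s))\le\max\{U(s),C\}$ for all large $s$ is bounded above near infinity.

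**Proof of Theorem 6.** For (a) and (b), fix $c'\in(0,c)$. By Lemma 1 and (14), for large $s$,
$$
c'\left(\frac{\ell(T(s))}{\ell(s)}\right)^\beta\le Q(s)\le2.\tag{15}
$$
We apply the iteration principle to $U(s)=\ell(s)/(\log s)^{\kappa'}$.

(a) Let $B=(2/c')^{1/\beta}$, and choose $\kappa'>0$ with $(1+\alpha)^{\kappa'}\ge B$. If $\ell(s)\ge1$, then $\log T(s)\ge(1+\alpha)\log s$, so $U(T(s))\le U(s)$. If $\ell(s)<1$, then $U(T(s))\le B$. Hence $U$ is bounded.

(b) By (a), the index of $v$ is at most $\alpha$, and the claim is immediate if it is smaller. Otherwise $\ell$ is slowly varying, and so is the left side of (15). Applying (13) and letting $c'\uparrow c$ gives
$$
\limsup_{s\to\infty}\frac{\ell(T(s))}{\ell(s)}\le(K_\alpha/c)^{1/\beta}=(1+\alpha)^\kappa.
$$
Also $\log T(s)\sim(1+\alpha)\log s$. For every $\kappa'>\kappa$, we therefore have $U(T(s))\le U(s)$ eventually, and $U$ is bounded.

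(c) Apply Theorem 4(c) with $f(t)\sim t^\alpha(\log t)^\kappa$. The right side of (14) tends to $K_\alpha(1+\alpha)^{-\kappa\beta}=c$. ∎

**Proof of Corollary 7.** Take $\alpha=1/2$ and $\beta=4/3$. The law of large numbers gives $\liminf|E_n|/n\ge\|w\|>0$, so sparsity forces $\ell(s)\to\infty$. By the iteration principle, $\ell(T(s))>\ell(s)$ for arbitrarily large $s$. At such $s$, the ratio in (14) is at most $2$.

For the example, use Theorem 6(c) with $c<K_{1/2}$ and one edge per step. Then $\kappa>0$, so $|E_n|=n=o(|V_n|^2)$. ∎

**Proof of Theorem 8.** Fix $d>\log(1/\delta)$. In Lemma 2, choose $R\ge2$ so large that $\eta^2/\delta<e^d$. That lemma and the density assumption give, for all large $s$,
$$
v\big(sv(s)/R^2\big)\le e^{d/2}v(s).
$$
Starting from a large $s_0$, define $s_{m+1}=s_mv(s_m)/R^2$. Put $x_m=\log s_m$ and $y_m=\log v(s_m)$. Both sequences tend to infinity, and
$$
x_{m+1}-x_m=y_m-2\log R,\qquad0\le y_{m+1}-y_m\le d/2.
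$$
Hence $y_{m+1}^2-y_m^2\le(d+o(1))(x_{m+1}-x_m)$. Summing gives $y_m^2\le(d+o(1))x_m$. Since $y_{m+1}\sim y_m$, monotonicity yields $(\log v(s))^2\le(d+o(1))\log s$ as $s\to\infty$. Let $d\downarrow\log(1/\delta)$.

For equality, we follow Janson (2018) in using frequencies that depend only on the larger endpoint. Put
$$
d=\log(1/\delta),\qquad\omega(x)=\exp\big(-(\log x)^2/d\big),\qquad w_{ij}=\omega(\max(i,j)).
$$
With $k(t)=\exp\sqrt{d\log t}$, the number of pairs of frequency at least $1/t$ is asymptotic to $k(t)^2/2$.

For $j>i$, we have $\omega(j)/\omega(i)\le(j/i)^{-2\log(i)/d}$. Thus $\sum_{j>i}\omega(j)=o(i\omega(i))$, and $\mu_i\sim i\omega(i)$. It follows that
$$
d\log(1/\mu_i)=(\log i-d/2)^2+O(1).
$$
So the number of vertices with $\mu_i\ge1/t$ is asymptotic to $e^{d/2}k(t)$. The function $k$ is slowly varying, and (R2) gives $\bar e(t)\sim k(t)^2/2$ and $v(t)\sim e^{d/2}k(t)$. Both equalities follow. ∎

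### A.6 Dependent edges

**Proof of Theorem 9.** We begin with two observations that hold whenever $\mathbb ED<\infty$. Let $X_n$ count either vertices or distinct edges. The probabilities $\pi_a$ that a step contains item $a$ are summable. Put $N(t)=\#\{a:\pi_a\ge1/t\}$.

1. For each $\epsilon\in(0,1)$, almost surely $X_n\ge N(n^{1-\epsilon})$ for all large $n$. Indeed, there are $O(n)$ such items, and each is absent with probability at most $\exp(-n^\epsilon)$.
2. If $\mathbb EX_n\le n^{\gamma+o(1)}$, then $X_n\le n^{\gamma+o(1)}$ almost surely. This follows from Markov's inequality along powers of two, the Borel–Cantelli lemma, and monotonicity.

Let $p=(1-\alpha)/\alpha$ as before, and let $B_k=\{2^k,\dots,2^{k+1}-1\}$.

*Necessity.* The bounds $1\le\beta\le2$ hold for any sequence of binary graphs without isolated vertices. If $q=1$, the remaining bound is $\beta\le1/\alpha$, which follows from $\mathbb E|\bar E_n|\le n\,\mathbb ED$.

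Let $q>1$, and label the vertices in decreasing order of $\pi_i$. Observation 1 implies $\pi_i\le i^{-1/\alpha+o(1)}$. If $S_k$ is the number of vertices of $B_k$ in one step, then $\mathbb ES_k\le C2^{-kp'}$ for any fixed $p'\in(0,p)$.

Let $D_{kl}$ count the distinct edges of that step between $B_k$ and $B_l$. Put $\theta=(q-1)/(2q-1)$, so that $1-\theta=q(1-2\theta)$. Then
$$
D_{kl}\le\min(S_kS_l,D)\le S_k^\theta S_l^\theta(D^q)^{1-2\theta}.
$$
Hölder's inequality gives $\mathbb ED_{kl}\le C2^{-(k+l)p'\theta}$. Therefore
$$
\mathbb E|\bar E_n|\le\sum_{k\le l}\min\big\{2^{k+l},\ Cn2^{-(k+l)p'\theta}\big\}=O\big(n^{1/(1+p'\theta)}\log n\big).
$$
Apply observation 2 and let $p'\uparrow p$ to obtain
$$
\beta\le\frac1{\alpha(1+p\theta)}=\frac{2q-1}{(1+\alpha)q-1}.
$$

*Sufficiency.* Theorem 3 covers $1\le\beta\le2/(1+\alpha)$ with $D=1$. For the remaining values, fix
$$
0\le\sigma\le\min\{1,\ p/(2q-1)\},\qquad s_k=\max\{2,\lfloor2^{k\sigma}\rfloor\}.
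$$
Each step chooses $k\ge1$ with probability proportional to $k^{-2}2^{-kp}/s_k$. It then adds a clique on a uniformly random $s_k$-subset of $B_k$. The moment condition holds because
$$
\mathbb ED^q\le C\sum_kk^{-2}2^{-kp}s_k^{2q-1}<\infty.
$$

Each of the $2^k$ vertices of $B_k$ occurs in a step with probability $\Theta(k^{-2}2^{-k/\alpha})$. Each of its $\Theta(4^k)$ pairs occurs with probability $\Theta(k^{-2}2^{-k(p+2-\sigma)})$. The two observations, together with $\mathbb EX_n\le\sum_a\min(1,n\pi_a)$, give almost surely
$$
|V_n|=n^{\alpha+o(1)},\qquad|\bar E_n|=n^{2/(p+2-\sigma)+o(1)}.
$$
Thus $\beta=2/(1+\alpha-\alpha\sigma)$. As $\sigma$ varies, this covers every value from $2/(1+\alpha)$ to the stated maximum. ∎

## References

N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

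Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces*, Vol. I. North-Holland, 1991.

D. Cai, T. Campbell and T. Broderick. Edge-exchangeable graphs and sparsity. *Advances in Neural Information Processing Systems*, 2016. arXiv:1612.05519.

F. Caron and E. B. Fox. Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B*, 2017. arXiv:1401.1137.

F. Caron, F. Panero and J. Rousseau. On sparsity, power-law and clustering properties of graphex processes. *Advances in Applied Probability*, 2023. arXiv:1708.03120.

H. Crane and W. Dempsey. Edge exchangeable models for network data. arXiv:1603.04571, 2016.

E. Eriksson. Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511, 2025.

A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171, 2007.

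S. Janson. On edge exchangeable random graphs. *Journal of Statistical Physics*, 2018. arXiv:1702.06396.

S. Karlin. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17:373–401, 1967.

J. Leskovec, J. Kleinberg and C. Faloutsos. Graph evolution: densification and shrinking diameters. *ACM Transactions on Knowledge Discovery from Data*, 1(1), 2007.

P. Pedarsani, D. R. Figueiredo and M. Grossglauser. Densification arising from sampling fixed graphs. *ACM SIGMETRICS*, 2008.
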